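# A NEAR-LINEAR QUANTUM LOWER BOUND FOR TESTING FOURIER SPARSITY AT INVERSE-POLYLOGARITHMIC DISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of nonzero Fourier coefficients of a Boolean function governs the cost of learning it, so one would like to check this number cheaply beforehand. Closeness to an $s$-Fourier sparse function can be measured in Hamming or in Euclidean distance. The Hamming version has been argued to be harder, but to our knowledge no polynomial separation between the two was known.

We prove such a separation for quantum algorithms. For infinitely many $s$, deciding whether a Boolean function is $s$-Fourier sparse or $(\log s)^{-42}$-far in Hamming distance from every such function requires $\Omega(s/\log^4 s)$ quantum queries. Up to logarithmic factors, this is the cost of learning the function exactly. At the same accuracy, estimating the squared Euclidean distance to $s$-sparsity takes $\widetilde\Theta(\sqrt s)$ quantum queries.

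The lower bound rests on a structural result. We construct $2^{\Omega(s/\log s)}$ Boolean functions, each of which is the only $s$-Fourier sparse Boolean function in a ball of inverse-polylogarithmic radius around it. The construction joins Maiorana–McFarland functions along an expander code, so that the parity checks of the code become exact cancellations in the Fourier spectrum.

## 1 INTRODUCTION

Many learning algorithms for Boolean functions work by recovering a short Fourier expansion. Every $f:\mathbb F_2^n\to\{-1,+1\}$ can be written as

$$f(x)=\sum_{\alpha\in\mathbb F_2^n}\widehat f(\alpha)\chi_\alpha(x),\qquad \chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}.$$

We write $\mathrm{sp}(f)$ for the number of nonzero coefficients, and call $f$ *$s$-Fourier sparse* if $\mathrm{sp}(f)\le s$.

These algorithms usually take $s$ as an input, which motivates a preliminary test of sparsity. Such a test is most useful when it costs much less than learning. Classically, testing saves the dependence on $n$. Quantum learners already have no dependence on $n$, so the remaining question is whether testing saves anything in $s$.

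> **Problem Statement:** Given $s$, $\epsilon$ and quantum query access to a Boolean function $f$, distinguish the case $\mathrm{sp}(f)\le s$ from the case that $f$ is $\epsilon$-far from being $s$-Fourier sparse. The latter means that
> $$\mathrm{dist}_0(f,g)=\Pr_x[f(x)\ne g(x)]>\epsilon$$
> for every Boolean $g$ with $\mathrm{sp}(g)\le s$.

**Related Work.** Gopalan et al. (2011) introduced the classical problem. They gave a tester with $\mathrm{poly}(s/\epsilon)$ queries and an $\Omega(\sqrt s)$ lower bound. The implicit sensing tester of Anonymous (n.d.), which is our starting point, uses $\widetilde O(s^4+s^2/\epsilon)$ queries.

That paper also states a classical $\Omega(s)$ lower bound at constant distance. We do not rely on it, because its proof has a gap. Its Lemma 4.2 bounds the number of distinct vectors $L^T\varphi(y)$ by $\mathrm{rank}(L)$, whereas $r$ distinct vectors can span only $\log r$ dimensions.

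In the Euclidean version one estimates

$$\mathrm{tail}_s(f)=\min\{\mathbb E_x(f(x)-g(x))^2:\ g\text{ real-valued},\ \mathrm{sp}(g)\le s\}.$$

Yaroslavtsev & Zhou (2020) do this to constant accuracy with $\widetilde O(s)$ classical queries. Anonymous (n.d.) argues informally that the Hamming version is harder, since a tester must rule out a Fourier tail of very small norm.

In the quantum setting, Arunachalam et al. (2021) learn $s$-Fourier sparse Boolean functions exactly from $\widetilde O(s^{3/2})$ uniform quantum examples, and Ye (2026) improves this to $\widetilde O(s)$. Each example costs one query. Running this learner, checking that its output is Boolean and $s$-Fourier sparse, and comparing the output with $f$ at random points gives a tester with $\widetilde O(s)+O(1/\epsilon)$ queries. There is reason to hope for much better: for the related property of low Fourier dimension, Chen (2026) obtains an exponential quantum advantage.

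**Our Contributions.** At a suitable inverse-polylogarithmic accuracy, we determine the worst-case quantum query complexity of both versions up to logarithmic factors.

- **Hamming distance:** The complexity is $\widetilde\Theta(s)$, so testing by exact learning is essentially optimal.
- **Euclidean distance:** The complexity is $\widetilde\Theta(\sqrt s)$.

The precise statements follow.

**Theorem 1.1 (Hamming distance).** *For every sufficiently large $t$ there are integers $s\in[t,16t]$ and $n=O(\log s)$ with the following property. Any quantum algorithm that decides, with success probability at least $2/3$, whether $f:\mathbb F_2^n\to\{-1,+1\}$ is $s$-Fourier sparse or $(\log s)^{-42}$-far from being so makes $\Omega(s/\log^4s)$ queries.*

In particular, for no constant $c>0$ is there a quantum tester with $s^{1-c}\,\mathrm{poly}(1/\epsilon)$ queries.

The difficulty is that sparsity can often be lowered by a small change. For example, setting $(-1)^{\langle x,y\rangle}$ to $1$ for an $\epsilon$ fraction of the $y$ removes about an $\epsilon$ fraction of its Fourier support. We need a large family for which nothing of this kind is possible.

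**Theorem 1.2 (Isolated sparse functions).** *For infinitely many $s$ there are $2^{\Omega(s/\log s)}$ Boolean functions $F$ on $O(\log s)$ variables such that $s/2\le\mathrm{sp}(F)\le s$, and every Boolean $G\neq F$ with $\mathrm{dist}_0(F,G)\le(\log s)^{-42}$ has $\mathrm{sp}(G)>s$. At least one of these functions has a nonzero Fourier coefficient of magnitude $O(\log s/s)$.*

The last function is within Euclidean distance $O(\log s/s)$ of a sparser real function, yet it is $(\log s)^{-42}$-far from every sparser Boolean function.

**Theorem 1.3 (Euclidean distance).** *For Boolean $f$ and $0<\epsilon\le1/2$, one can estimate $\mathrm{tail}_s(f)$ to additive error $\epsilon$, with probability at least $2/3$, using $O(\sqrt s\,\epsilon^{-7/2}\log(1/\epsilon))$ quantum queries. For large $s$ and $\epsilon\le(\log s)^{-4}$, more than $\sqrt s$ queries are necessary for some $n=O(s\log s)$.*

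We have not optimized the logarithmic exponents. Theorem 1.1 uses the exact threshold $s$ and a distance that tends to zero. We do not settle the case of constant $\epsilon$, or the relaxed problem of telling $s$-sparse functions from those far from $2s$-sparse.

## 2 PRELIMINARIES

Logarithms are to base $2$, and $r_+=\max\{r,0\}$. Besides Parseval's identity and Hoeffding's inequality, we use the following results.

- **Polynomial method** (Beals et al., 2001). The acceptance probability of a $T$-query quantum algorithm is a multilinear polynomial of degree at most $2T$ in the values $f(x)$.
- **Fourier sampling and amplitude estimation** (see Arunachalam et al., 2021; Brassard et al., 2002). One query produces $\alpha$ with probability $\widehat f(\alpha)^2$. For a given $\alpha$, $O(\kappa^{-1}\log(1/\gamma))$ queries estimate $\widehat f(\alpha)$ within $\kappa$, with failure probability $\gamma$.
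- **Expanders** (Friedman, 2008). For fixed even $q\ge4$ and all large $L$, some simple $q$-regular graph on $L$ vertices has all nontrivial eigenvalues at most $2\sqrt q+1$ in absolute value. Nontrivial eigenvalues are those on the orthogonal complement of the constant vector.
- **Mixing lemma** (see Hoory et al., 2006). Suppose a $q$-regular graph on $M$ vertices has all nontrivial eigenvalues at most $\lambda q$ in absolute value. Then the number of adjacent pairs in $A\times B$ is at most $q|A||B|/M+\lambda q\sqrt{|A||B|}$.
- **Convex concentration** (Talagrand, 1995). If $\Phi:\mathbb R^N\to\mathbb R$ is convex and $\Lambda$-Lipschitz, and $g$ is uniform in $\{-1,+1\}^N$, then $\Pr[|\Phi(g)-\mathbb E\Phi|\ge r]\le Ce^{-cr^2/\Lambda^2}$ for absolute constants $C,c>0$.
- **Empirical distributions** (Massart, 1990). The empirical distribution function of $r$ independent real samples is uniformly within $\gamma$ of the true one, except with probability $2e^{-2r\gamma^2}$.

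## 3 LOWER BOUND FOR TESTING UNDER HAMMING DISTANCE

### 3.1 PROOF OUTLINE OF THEOREM 1.1

On the functions of Theorem 1.2, a tester must decide *exactly* whether the sparsity exceeds a given threshold. The sparsity of our functions depends on whether certain sums of $N\approx s/\log^2s$ signs vanish. It therefore correlates with the number of minus signs modulo $4$, and no algorithm with few quantum queries can achieve this.

To isolate the functions, we place a constant-size Maiorana–McFarland function at each vertex of an expander and translate it by a symbol of a random codeword. Neighbouring vertices share some frequencies. The parity checks of the code make half of the shared coefficients cancel.

A small modification must create frequencies outside the original support. We show that the new coefficients predict many random bits of the codeword, and a counting argument then shows that there are many of them. Far fewer of the old coefficients can be erased.

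The code is a Tanner code (Tanner, 1981; Sipser & Spielman, 1996) on an abelian lift of an expander, as in Agarwal et al. (2019) and Panteleev & Kalachev (2022). Ben-Sasson et al. (2005) used low-density parity-check codes for testing lower bounds. The new step here is to enforce the parity checks through Fourier sparsity alone.

### 3.2 THE HARD FUNCTIONS

Fix $\delta=1/40$, $\theta=\delta/4$ and $\lambda=\theta/10$. Let $q$ be a sufficiently large constant divisible by $4$, and let $k=3q/4$. Asymptotic notation refers to $m\to\infty$, and $m$ is always sufficiently large. Set

$$Y=\mathbb F_2^m,\qquad N=2^m,\qquad V=\mathbb F_2^\ell,\qquad L=2^\ell\in[m,2m).$$

Let $H$ be a graph on $V$ with a shift $h_e\in Y$ on each edge. Its *lift* is the graph on $V\times Y$ in which, for each edge $e=\{v,v'\}$, the point $p=(v,y)$ is adjacent to $p^e=(v',y+h_e)$. The next lemma is proved in Appendix A.

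**Lemma 3.1.** *There are a simple $q$-regular graph $H$ on $V$, shifts $h_e$, and labels $\beta_{v,e}=(1,b_{v,e})\in\mathbb F_2\times\mathbb F_2^k$ for $v\in e$, with the following properties.*

1. *All nontrivial eigenvalues of the lift are at most $\lambda q$ in absolute value.*
2. *The labels at each vertex $v$ are distinct, and every nonzero $x\in\mathbb F_2^{k+1}$ has $\langle\beta_{v,e},x\rangle=1$ for at least $\delta q$ edges $e\ni v$.*
3. *If a nonempty edge set $T$ satisfies $\sum_{e\in T,\,e\ni v}\beta_{v,e}=0$ at all but at most two vertices $v$, then $T$ is a single edge.*

Define the *base code* and the *lifted code* by

$$\mathcal K=\{(a_v)_{v\in V}:\ \langle\beta_{v,e},a_v\rangle=\langle\beta_{v',e},a_{v'}\rangle\text{ for all }e=\{v,v'\}\},$$

$$\mathcal C=\{(a_v(y))_{v\in V,y\in Y}:\ \langle\beta_{v,e},a_v(y)\rangle=\langle\beta_{v',e},a_{v'}(y+h_e)\rangle\text{ for all }e=\{v,v'\},\ y\},$$

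with symbols in $\mathbb F_2^{k+1}$.

A pair $(v,\beta)$ with $\beta\neq0$ defines the functional $\langle\beta,a_v\rangle$ on $\mathcal K$. By property 3, a nonempty sum of base constraints that involves at most two vertices is a single constraint. This has three consequences:

- The base constraints are linearly independent.
- Every functional $(v,\beta)$ is nonzero on $\mathcal K$.
- Two distinct pairs define the same functional only if they are $(v,\beta_{v,e})$ and $(v',\beta_{v',e})$ for an edge $e=\{v,v'\}$.

**Lemma 3.2.** *Suppose $(v_1,\beta_1),\dots,(v_j,\beta_j)$ are linearly independent on $\mathcal K$. For uniform $a\in\mathcal C$, the $jN$ bits $\langle\beta_i,a_{v_i}(y)\rangle$ are independent and uniform. In particular, for each fixed $v$, the symbols $a_v(y)$, $y\in Y$, are independent and uniform.*

*Proof.* Identify functions $Y\to\mathbb F_2$ with elements of the group algebra $\mathcal R=\mathbb F_2[Y]$. A shift by $h$ is then multiplication by $h$. Form the matrix over $\mathcal R$ whose rows are the lifted constraints, one for each edge, and the $j$ functionals.

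The homomorphism $\mathcal R\to\mathbb F_2$ that sends each group element to $1$ turns this into the corresponding base matrix, which has full row rank. Some maximal minor is therefore a sum of an odd number of group elements. Its square is $1$, so it is invertible, and the matrix defines a surjective map. Hence the $j$ functionals map $\mathcal C$ onto $\mathcal R^j$. □

Choose a linear map $\pi:\mathbb F_2^d\to\mathcal K$, with components $\pi_v$, such that composing with $\pi$ keeps the functionals $(v,\beta)$ nonzero and keeps distinct ones distinct. There are $O(L^2)$ conditions, and a random map violates each with probability $2^{-d}$. We may therefore take $2^d=O(L^2)$.

For $b\in\mathbb F_2^k$, call $c(v,b)=\pi_v^T(1,b)\in\mathbb F_2^d$ a *colour*. Each edge $e=\{v,v'\}$ has a *shared* colour $c_e=c(v,b_{v,e})=c(v',b_{v',e})$. There are no other coincidences, and we call the remaining colours *private*.

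Let $z=(z_u)_{u\in\mathbb F_2^k}$ be $2^k$ Boolean variables, and put $\zeta_u=(-1)^{z_u}$. For $x\in\mathbb F_2^{k+1}$ and $\xi\in\mathbb F_2^d$, define

$$\sigma_{v,x}(\xi,z)=(-1)^{r_0}\zeta_{r},\qquad\text{where }(r_0,r)=\pi_v\xi+x\in\mathbb F_2\times\mathbb F_2^k.$$

This is a signed addressing function, which is of Maiorana–McFarland type.

**Definition 3.3.** *For any $a:V\times Y\to\mathbb F_2^{k+1}$, let*
$$F_a(v,y,\xi,z)=\sigma_{v,a_v(y)}(\xi,z).$$

The function $F_a$ has $n=m+O(\log m)$ variables. Put $g_{v,b}(y)=(-1)^{\langle(1,b),a_v(y)\rangle}$. Expanding the indicator of $r=u$ in characters gives

$$F_a(v,y,\xi,z)=2^{-k}\sum_{u,b\in\mathbb F_2^k}\chi_b(u)\,g_{v,b}(y)\,\chi_{c(v,b)}(\xi)\,\zeta_u .$$

Write $(w,\alpha,c,u)$ for the frequency of the character $\chi_w(v)\chi_\alpha(y)\chi_c(\xi)\zeta_u$. Then

$$\widehat F_a(w,\alpha,c,u)=\frac1{2^kL}\sum_{(v,b):\,c(v,b)=c}\chi_w(v)\chi_b(u)\,\widehat g_{v,b}(\alpha).$$

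For each colour $c$, fix a pair $(v,b)$ of that colour and write $g_c=g_{v,b}$. If $a\in\mathcal C$, the two functions belonging to a shared colour $c_e$ differ by the shift $h_e$. Their terms add when

$$\chi_w(v+v')\chi_\alpha(h_e)=\omega_{e,u},\qquad\text{where }\omega_{e,u}=\chi_{b_{v,e}+b_{v',e}}(u),\tag{1}$$

and they cancel otherwise.

Let $S$ consist of the frequencies $(w,\alpha,c,u)$ for which $c$ is private, or $c=c_e$ and (1) holds. Each pair $(c,\alpha)$ occurs in $S$ exactly $M_c$ times, where $M_c=2^kL$ for a private colour and $M_c=2^kL/2$ for a shared colour. Thus

$$|S|=2^k(2^k-3q/4)L^2N=\Theta(m^2N).$$

For $a\in\mathcal C$, the Fourier support of $F_a$ lies in $S$, and the coefficient at $(w,\alpha,c,u)\in S$ is $\pm\widehat g_c(\alpha)/M_c$. Consequently,

$$\mathrm{sp}(F_a)=|S|-Z(a),\qquad Z(a)=\sum_cM_c\,|\{\alpha:\widehat g_c(\alpha)=0\}|.\tag{2}$$

By Lemma 3.2, for uniform $a\in\mathcal C$ the functions $g_c$ are uniformly random and pairwise independent.

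Call $a\in\mathcal C$ *good* if $\mathrm{sp}(F_a)\ge|S|/2$ and every Boolean $G\ne F_a$ with $\mathrm{dist}_0(F_a,G)\le m^{-42}$ has $\mathrm{sp}(G)>|S|$.

**Lemma 3.4 (Isolation).** *A uniform $a\in\mathcal C$ is good with probability at least $1-e^{-m^2}$.*

We first derive the two theorems from this lemma, and prove it in Section 3.4.

### 3.3 PROOFS OF THEOREMS 1.1 AND 1.2

*Proof of Theorem 1.1.* Increasing $m$ by one multiplies $|S|$ by $2$ or $8$. We can therefore choose $m$ with $2t\le|S|\le16t$. All expectations below are over uniform $a\in\mathcal C$.

Fix a private colour $c^*$, write $g=g_{c^*}$, and let $|g|$ be the number of $y$ with $g(y)=-1$. With $\mathrm i=\sqrt{-1}$, define

$$Q(a)=\mathrm i^{|g|}=\prod_{y\in Y}\Big(\frac{1+\mathrm i}2+\frac{1-\mathrm i}2\,g(y)\Big).$$

Since $g$ is uniform, the monomials in this product are distinct characters of $\mathcal C$. Each has a coefficient of modulus $2^{-N/2}$. Hence

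$$|\mathbb E[\psi Q]|\le2^{-N/2}\quad\text{for every character }\psi\text{ of }\mathcal C.\tag{3}$$

**Some sparsity threshold correlates with $Q$.** We estimate $\mathbb E[ZQ]$ from (2), term by term.

- For $c\ne c^*$, the function $g_c$ is independent of $g$. By (3), all these colours together contribute at most $|S|2^{-N/2}$ in modulus.
- We have $\widehat g(0)=0$ exactly when $|g|=N/2$, and then $Q=1$. This event has probability at least $1/\sqrt{2N}$.
- For $\alpha\ne0$, we have $\widehat g(\alpha)=0$ exactly when $g$ has the same number $j$ of minus signs on both level sets of $\chi_\alpha$. The expectation of $Q$ times this indicator is
$$2^{-N}\sum_j(-1)^j\binom{N/2}{j}^2=2^{-N}\binom{N/2}{N/4}\ge0.$$

It follows that $\mathrm{Re}\,\mathbb E[ZQ]\ge M_{c^*}/\sqrt{2N}-|S|2^{-N/2}\ge N^{-1/2}$.

Let $I_s(a)$ be the indicator of $\mathrm{sp}(F_a)\le s$, so that $Z=\sum_{s=0}^{|S|-1}I_s$. By Lemma 3.4, the terms with $s<|S|/2$ contribute at most $|S|e^{-m^2}$ in modulus. So there is an integer $s\in[|S|/2,|S|)$ with

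$$|\mathbb E[I_sQ]|\ge\frac1{2|S|\sqrt N}\ge N^{-2}.\tag{4}$$

Fix this $s$. It lies in $[t,16t]$ and satisfies $\log s\ge m$.

**A tester computes $I_s$.** If $a$ is good and $I_s(a)=0$, then $F_a$ is $m^{-42}$-far, and hence $(\log s)^{-42}$-far, from being $s$-Fourier sparse. A $T$-query tester therefore computes $I_s(a)$ for every good $a$.

Taking the majority of $O(m)$ runs reduces the error to $N^{-3}$ and uses $T'=O(mT)$ queries. Let $p(a)$ be the resulting acceptance probability on $F_a$. By (4),

$$|\mathbb E[pQ]|\ge N^{-2}-N^{-3}-e^{-m^2}\ge N^{-2}/2.$$

**Few queries give little correlation.** Regard $p$ as a function on all strings $a$ of $M=(k+1)LN$ bits. Each value of $F_a$ depends on $k+1$ of these bits, so $p$ has degree at most $2(k+1)T'$. Since $0\le p\le1$, Parseval and Cauchy–Schwarz bound the sum of the absolute values of its Fourier coefficients by $(M+1)^{(k+1)T'}$.

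Every character of $\mathbb F_2^M$ restricts to a character of $\mathcal C$. So (3) gives

$$N^{-2}/2\le(M+1)^{(k+1)T'}\,2^{-N/2}.$$

Thus $T'=\Omega(N/m)$, and $T=\Omega(N/m^2)=\Omega(s/\log^4s)$. □

*Proof of Theorem 1.2.* Take $s=|S|$ and the functions $F_a$ with $a$ good. Distinct words give distinct functions, and

$$\dim\mathcal C\ge(k+1-q/2)LN=\Omega(s/\log s).$$

The event $\widehat g_{c^*}(0)=2/N$ has probability $\Omega(N^{-1/2})>e^{-m^2}$, so it holds for some good $a$. That function has a coefficient of magnitude $2/(2^kLN)=O(\log s/s)$. □

### 3.4 PROOF OF LEMMA 3.4

Set $\rho=m^{-11}$, $\eta=m^{-14}$ and $\epsilon_0=\eta^3=m^{-42}$. We show that a nonzero modification of density at most $\epsilon_0$ creates more than $\rho N$ frequencies outside $S$, and leaves fewer than $\rho N$ zero coefficients inside $S$.

We begin with a single point of the lift. For a real function $\psi(\xi,z)$ and an edge $e$, define

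$$\mathrm{nl}(\psi)=\psi-\sum_u\zeta_u\,\mathbb E_z[\psi\zeta_u],\qquad \psi[e]=\big(\mathbb E_{\xi,z}[\psi\,\chi_{c_e}(\xi)\zeta_u]\big)_{u\in\mathbb F_2^k}.$$

The first is the part of $\psi$ that is not of degree one in $z$. The second lists its coefficients of colour $c_e$. The next lemma says that these detect every modification of $\sigma_{v,x}$. Its positivity argument is in the spirit of Chow (1961).

**Lemma 3.5.** *Let $\psi=\sigma_{v,x}\cdot\nu$ with $\nu\ge0$. If $\mathrm{nl}(\psi)=0$, and $\psi[e]=0$ for all but at most $2\theta q$ edges $e\ni v$, then $\nu=0$.*

*Proof.* Write $\psi=\sum_u\zeta_u\psi_u(\xi)$ and $(r_0,r)=\pi_v\xi+x$. For fixed $\xi$,

$$\nu(\xi,z)=(-1)^{r_0}\psi_r(\xi)+\sum_{u\ne r}(-1)^{r_0}\zeta_r\zeta_u\psi_u(\xi).$$

The signs $\zeta_r\zeta_u$, $u\neq r$, are independent and uniform. Since $\nu\ge0$, this implies

$$\mathbb E_z\nu(\xi,z)=(-1)^{r_0}\psi_r(\xi)\ge\sum_{u\ne r}|\psi_u(\xi)|.\tag{5}$$

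Let $E'$ be the set of edges $e\ni v$ with $\psi[e]=0$, and let $K(u)$ be the average of $\chi_{b_{v,e}}(u)$ over $e\in E'$. Then $K(0)=1$. For $u\ne0$, apply property 2 of Lemma 3.1 to $(0,u)$ and to $(1,u)$. It shows that each sign occurs as $\chi_{b_{v,e}}(u)$ on at least $\delta q>2\theta q$ edges. Both signs therefore occur in $E'$, and $K_0=\max_{u\ne0}|K(u)|<1$.

As a function of $\xi$, the character $\chi_{c_e}(\xi)$ equals $(-1)^{r_0}\chi_{b_{v,e}}(r+u)$ up to a constant sign. Averaging over $e\in E'$, summing over $u$, and using (5), we get

$$0=\mathbb E_\xi\sum_u(-1)^{r_0}\psi_u(\xi)K(r+u)\ge(1-K_0)\,\mathbb E\nu .$$

Hence $\nu=0$. □

We also need to count functions that are sparse in both space and frequency. This is the sampling argument of Haviv & Regev (2016).

**Lemma 3.6.** *Let $B,j\ge1$. At most $\exp(O(B^2\rho jm^2))$ functions $\phi:Y\to\mathbb Z$ satisfy $\|\phi\|_\infty\le B$, $|\mathrm{supp}\,\phi|\le j$ and $\mathrm{sp}(\phi)\le\rho N$. If $\rho j<1$, the only such function is zero.*

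*Proof.* By Cauchy–Schwarz and Parseval,

$$\|\phi\|_\infty\le\sum_\alpha|\widehat\phi(\alpha)|\le\sqrt{\rho j}\,\|\phi\|_\infty .$$

This proves the second claim. Now let $\rho j\ge1$ and $A=B\sqrt{\rho j}$. Then $\phi$ is a convex combination of the $2N$ functions $\pm A\chi_\alpha$. By Hoeffding's inequality and a union bound over $Y$, some average of $O(A^2m)$ of them is within less than $1/2$ of $\phi$ everywhere. Rounding this average recovers $\phi$, and there are $(2N)^{O(A^2m)}$ such averages. □

**Lemma 3.7 (Many coefficients are created).** *With probability at least $1-e^{-m^2}/2$ over $a\in\mathcal C$, every Boolean $G$ with $0<\mathrm{dist}_0(F_a,G)\le\epsilon_0$ has more than $\rho N$ nonzero Fourier coefficients outside $S$.*

*Proof.* Suppose $G$ violates the conclusion, and let $\Delta=G-F_a$. For $p=(v,y)$, let $\Delta_p(\xi,z)=\Delta(v,y,\xi,z)$. Put

$$U=\{p:\Delta_p\ne0\},\qquad j=|U|\ge1.$$

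There are $P=2^{d+2^k}=O(m^2)$ pairs $(\xi,z)$, so $j\le\epsilon_0PLN\le\theta LN/2$.

Define the *record* of $\Delta$ to be the collection

$$R_p=\mathrm{nl}(\Delta_p),\qquad D_{p,e}=\big(\Delta_p[e]_u-\omega_{e,u}\Delta_{p^e}[e]_u\big)_u,$$

over all $p=(v,y)$ and all $e\ni v$.

**There are few records.** Fixing every index except $y$ presents the record as $O(m^3)$ functions on $Y$. Each has support of size at most $j$. After multiplication by $P$, each takes integer values of magnitude $O(m^2)$.

We claim that each also has Fourier sparsity at most $\rho N$. The operator $\mathrm{nl}$ is a Fourier multiplier that vanishes on $S$. For the other part of the record, fix $e=\{v,v'\}$ and $u$, and consider the function

$$(\tilde v,y)\ \mapsto\ \Delta_{(\tilde v,y)}[e]_u-\omega_{e,u}\,\Delta_{(\tilde v+v+v',\,y+h_e)}[e]_u$$

on $V\times Y$. Its coefficient at $(w,\alpha)$ is

$$\widehat\Delta(w,\alpha,c_e,u)\,\big(1-\omega_{e,u}\chi_w(v+v')\chi_\alpha(h_e)\big),$$

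which vanishes on $S$ by (1). Outside $S$ we have $\widehat\Delta=\widehat G$, and this has at most $\rho N$ nonzero values. Fixing variables does not increase Fourier sparsity, so the claim follows.

By Lemma 3.6, the record belongs to a family $\mathcal F_j$ that does not depend on $a$, with

$$|\mathcal F_j|\le\exp\big(O(m^3\cdot m^4\cdot\rho jm^2)\big)=\exp(O(j/m^2)).\tag{6}$$

Moreover, a nonzero record requires $j\ge1/\rho$.

**A record restricts the codeword.** The next two notions depend only on the record.

- A point $p=(v,y)$ is *flagged* if $R_p\neq0$, or if $D_{p,e}\ne0$ for more than $\theta q$ edges $e\ni v$.
- A symbol $x$ *explains* $p$ if, for some $\nu\ge0$, the function $\psi=-\sigma_{v,x}\nu$ satisfies $\mathrm{nl}(\psi)=R_p$, and $\psi[e]=D_{p,e}$ for all but at most $\theta q$ edges $e\ni v$.

Suppose that $x$ and $x+(1,0)$ both explain $p$, with witnesses $\nu$ and $\nu'$. Since $\sigma_{v,x+(1,0)}=-\sigma_{v,x}$, the difference of the two functions $\psi$ is $\sigma_{v,x}(\nu+\nu')$. It satisfies the hypotheses of Lemma 3.5. So $\nu=\nu'=0$, and $p$ is not flagged. Therefore *a flagged point is explained by at most half of all symbols*.

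**The true codeword explains most flagged points.** Let $X$ be the set of points with more than $\theta q$ neighbours in $U$. The mixing lemma gives

$$\theta q|X|\le\theta q|X|/2+\lambda q\sqrt{|X|j},$$

so $|X|\le j/25$.

Take $p=(v,y)\notin X$. Whenever $p^e\notin U$, we have $D_{p,e}=\Delta_p[e]$. Because $G$ is Boolean, $\Delta_p=-\sigma_{v,a_v(y)}\nu$ for some $\nu$ with values in $\{0,2\}$. So $a_v(y)$ explains $p$.

If in addition $p$ is not flagged, then $\mathrm{nl}(\Delta_p)=0$, and $\Delta_p[e]=0$ for all but at most $2\theta q$ edges. Lemma 3.5 then gives $\Delta_p=0$. Hence every point of $U\setminus X$ is flagged. In particular, the record is nonzero.

There are thus at least $24j/25$ flagged points, and at most $j/25$ of them are unexplained by their symbols. Group the flagged points by their first coordinate. The groups in which more than a quarter are unexplained contain at most $4j/25$ points in total. So for some $v\in V$:

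> $(\ast)$ At least $j/(2L)$ points $(v,y)$ are flagged, and $a_v(y)$ explains $(v,y)$ for at least three quarters of them.

**Union bound.** Fix $j$, a record in $\mathcal F_j$, and $v$. By Lemma 3.2, the symbols $a_v(y)$ are independent and uniform. Each explains its flagged point with probability at most $1/2$. By Hoeffding's inequality, $(\ast)$ has probability at most $\exp(-j/(16L))$.

Using (6) and $L<2m$, the probability that a violating $G$ exists is at most

$$\sum_{j\ge m^{11}}L\exp\Big(O(j/m^2)-\frac j{32m}\Big)\le\frac{e^{-m^2}}2.\qquad\square$$

**Lemma 3.8 (Few coefficients are erased).** *With probability at least $1-e^{-m^2}/2$ over $a\in\mathcal C$, every Boolean $G$ with $\mathrm{dist}_0(F_a,G)\le\epsilon_0$ has $O(m^{-12}N)$ zero Fourier coefficients in $S$.*

*Proof.* Fix a colour $c$ and let $X_\alpha=\sqrt N\,\widehat g_c(\alpha)$. The vector $(X_\alpha)$ is an orthogonal transform of the uniform sign vector $g_c$. Consider

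$$\phi(r)=(2\eta-|r|)_+=\tfrac12|r-2\eta|+\tfrac12|r+2\eta|-|r|.$$

Each $X_\alpha$ is a normalized sum of $N$ random signs, and $\eta\ge N^{-1/2}$. So $\Pr[|X_\alpha|\le2\eta]=O(\eta)$, and $\mathbb E\sum_\alpha\phi(X_\alpha)=O(\eta^2N)$.

For any real $b$, the map $g_c\mapsto\sum_\alpha|X_\alpha-b|$ is convex and $\sqrt N$-Lipschitz. Apply convex concentration with $b=0,\pm2\eta$. It gives $\sum_\alpha\phi(X_\alpha)=O(\eta^2N)$, except with probability $O(e^{-c'\eta^4N})$ for a constant $c'>0$. A union bound over the $O(m)$ colours shows that, with the stated probability, each colour has only $O(\eta N)$ frequencies with $|X_\alpha|\le\eta$.

In that case, all but $O(\eta|S|)$ coefficients of $F_a$ in $S$ have magnitude at least $\eta/(2^kL\sqrt N)$. Since $\mathbb E(G-F_a)^2\le4\epsilon_0$, Parseval shows that $\widehat G$ vanishes at no more than $4\epsilon_04^kL^2N/\eta^2$ of these. Both counts are $O(\eta m^2N)=O(m^{-12}N)$. □

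*Proof of Lemma 3.4.* Suppose the conclusions of Lemmas 3.7 and 3.8 hold. Taking $G=F_a$ in Lemma 3.8 gives $\mathrm{sp}(F_a)\ge|S|/2$. Every other Boolean $G$ within distance $\epsilon_0$ satisfies

$$\mathrm{sp}(G)>|S|-O(m^{-12}N)+m^{-11}N>|S|.\qquad\square$$

## 4 NEAR-OPTIMAL BOUNDS UNDER EUCLIDEAN DISTANCE

Under Euclidean distance there is no need to tell a zero coefficient from a tiny one. Our algorithm samples frequencies and then estimates their weights, following the approach of Bravyi et al. (2011) to distribution testing. The lower bound uses moment matching, as in the classical lower bounds of Raskhodnikova et al. (2009).

> **Algorithm 1: FourierTailEstimator**
>
> **Input:** $s$, $\epsilon$, and quantum query access to $f$
>
> **Parameters:** $\tau_0=\epsilon/(4s)$, $\ \kappa=\epsilon\sqrt{\tau_0}/8$, $\ J=\lceil32/\epsilon^2\rceil$
>
> 1. Draw $\alpha_1,\dots,\alpha_J$ by Fourier sampling.
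> 2. For each $i$, compute an estimate $r_i\ge0$ of $|\widehat f(\alpha_i)|$ within $\kappa$, with failure probability $1/(10J)$.
> 3. With $\phi_\tau(r)=(1-\tau/r^2)_+$ and $\phi_\tau(0)=0$, return
> $$1-\min_{\tau\ge\tau_0}\Big(s\tau+\frac1J\sum_i\phi_\tau(r_i)\Big).$$

### 4.1 PROOF OF THEOREM 1.3

**Upper bound.** The weight of the $s$ largest Fourier coefficients is

$$1-\mathrm{tail}_s(f)=\min_{\tau\ge0}\Big(s\tau+\sum_\alpha(\widehat f(\alpha)^2-\tau)_+\Big).$$

Indeed, each $\tau$ gives an upper bound, and equality holds at the $s$-th largest squared coefficient (or at $\tau=0$ if $s>2^n$). The sum over $\alpha$ is the mean of $\phi_\tau(|\widehat f(\alpha)|)$ under Fourier sampling.

The algorithm makes three errors, each at most $\epsilon/4$.

- Restricting to $\tau\ge\tau_0$ raises the minimum by at most $s\tau_0=\epsilon/4$.
- Each $\phi_\tau$ is monotone with values in $[0,1]$. So the empirical distribution bound makes the sampling error at most $\epsilon/4$ for all $\tau$ at once, except with probability $2e^{-4}$.
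- Each $\phi_\tau$ with $\tau\geq\tau_0$ is $(2/\sqrt{\tau_0})$-Lipschitz. So the estimates $r_i$ cost at most $\epsilon/4$, except with probability $1/10$.

The number of queries is $O(J\kappa^{-1}\log J)=O(\sqrt s\,\epsilon^{-7/2}\log(1/\epsilon))$.

**Lower bound.** Let $K$ be the least even integer with $K\ge\log s$, and let $n=Ks$. For $t\in\mathbb R^n$, let $f_t$ be a random Boolean function with independent values and

$$\mathbb Ef_t(x)=\sin\Big(\sum_it_i(-1)^{x_i}\Big).$$

Choose $t_i=\cos(\Theta_i)/\sqrt n$ independently. In the *even case*, $\Theta_i$ is uniform on the even multiples of $\pi/K$ in $[0,2\pi)$. In the *odd case*, it is uniform on the odd multiples. Trigonometric polynomials of degree less than $K$ have the same mean in both cases. So the moments of $t_i$ of order less than $K$ agree.

The mean function has coefficient $\tan(t_i)\prod_j\cos t_j$ at the $i$-th unit vector. Its other coefficients have magnitude at most $n^{-3/2}$. With probability $1-o(1)$, Hoeffding's inequality gives

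$$\prod_j\cos^2t_j=e^{-1/2}(1+O(n^{-1/3})),$$

and puts every coefficient of $f_t$ within $2^{-n/4}$ of its mean.

In the even case, $|t_i|=1/\sqrt n$ with probability $2/K$. So at least $s$ indices have this value, with probability $1-o(1)$. In the odd case, $|t_i|\le\cos(\pi/K)/\sqrt n$ for all $i$. Up to an additive $O(n^{-1/3})$, the weight of the $s$ largest coefficients is therefore at least $e^{-1/2}/K$ in the even case, and at most $e^{-1/2}\cos^2(\pi/K)/K$ in the odd case. The gap is $\Omega(K^{-3})$. An estimator with error $(\log s)^{-4}$ thus distinguishes the cases with advantage $1/3-o(1)$.

Let $p(t)\in[0,1]$ be the acceptance probability of a $T$-query algorithm, averaged over $f_t$. By the polynomial method, $p$ is a trigonometric polynomial of degree at most $2T$ in each $t_i$. Bernstein's inequality says that differentiating such a polynomial increases its supremum norm by a factor of at most $2T$. Hence $|\partial_i^Kp|\le(2T)^K$.

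Switch the coordinates from the even case to the odd case one at a time, and expand $p$ around $t_i=0$. The Taylor terms of order less than $K$ cancel. The total advantage is therefore at most

$$2n\,(2T/\sqrt n)^K/K!.$$

For $T\le\sqrt s$, this is at most $2Ks(2/\sqrt K)^K=o(1)$. Hence $T>\sqrt s$. □

## REFERENCES

Naman Agarwal, Karthekeyan Chandrasekaran, Alexandra Kolla, and Vivek Madan. On the expansion of group-based lifts. *SIAM Journal on Discrete Mathematics*, 33(3), 2019.

Anonymous. Implicit sensing for Fourier sparse Boolean functions. Manuscript under double-blind review, n.d.

Srinivasan Arunachalam, Sourav Chakraborty, Troy Lee, Manaswi Paraashar, and Ronald de Wolf. Two new results about quantum exact learning. *Quantum*, 5, 2021.

Robert Beals, Harry Buhrman, Richard Cleve, Michele Mosca, and Ronald de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 48(4), 2001.

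Eli Ben-Sasson, Prahladh Harsha, and Sofya Raskhodnikova. Some 3CNF properties are hard to test. *SIAM Journal on Computing*, 35(1), 2005.

Gilles Brassard, Peter Høyer, Michele Mosca, and Alain Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305, 2002.

Sergey Bravyi, Aram Harrow, and Avinatan Hassidim. Quantum algorithms for testing properties of distributions. *IEEE Transactions on Information Theory*, 57(6), 2011.

Kenny Chen. Exponential quantum advantage in testing Fourier dimensionality. arXiv:2609.25816, 2026.

C. K. Chow. On the characterization of threshold functions. In *Symposium on Switching Circuit Theory and Logical Design*, 1961.

Joel Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 195, 2008.

Parikshit Gopalan, Ryan O'Donnell, Rocco Servedio, Amir Shpilka, and Karl Wimmer. Testing Fourier dimensionality and sparsity. *SIAM Journal on Computing*, 40(4), 2011.

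Ishay Haviv and Oded Regev. The list-decoding size of Fourier-sparse Boolean functions. *ACM Transactions on Computation Theory*, 8(3), 2016.

Shlomo Hoory, Nathan Linial, and Avi Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43(4), 2006.

Pascal Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

Pavel Panteleev and Gleb Kalachev. Quantum LDPC codes with almost linear minimum distance. *IEEE Transactions on Information Theory*, 68(1), 2022.

Sofya Raskhodnikova, Dana Ron, Amir Shpilka, and Adam Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39(3), 2009.

Michael Sipser and Daniel Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42(6), 1996.

Michel Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.

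R. Michael Tanner. A recursive approach to low complexity codes. *IEEE Transactions on Information Theory*, 27(5), 1981.

Grigory Yaroslavtsev and Samson Zhou. Fast Fourier sparsity testing. In *Symposium on Simplicity in Algorithms (SOSA)*, 2020.

Zekun Ye. Nearly optimal quantum sample complexity of learning Fourier-sparse Boolean functions. arXiv:2610.17648, 2026.

## A CONSTRUCTION OF THE GRAPH AND LABELS (PROOF OF LEMMA 3.1)

**The lift.** Put $\gamma=(\lambda/10)^2$. Since $q$ is large, we can choose a simple $q$-regular graph $H$ on $V$ whose nontrivial eigenvalues are at most $\sqrt\gamma\,q$ in absolute value. Choose the shifts $h_e$ independently and uniformly.

On functions of the form $\phi(v)\chi_\alpha(y)$, the adjacency operator of the lift acts as the symmetric matrix $A_\alpha$ with entry $\chi_\alpha(h_e)$ on each edge $e$. The matrix $A_0$ is the adjacency matrix of $H$. It remains to bound $\|A_\alpha\|$ for $\alpha\ne0$.

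For such $\alpha$, the edge signs are independent and uniform. For fixed $x,x'\in\{-1,+1\}^V$, Hoeffding's inequality gives

$$\Pr[|x^TA_\alpha x'|>\gamma^2qL]\le2\exp(-\gamma^4qL/4).$$

There are at most $4^L2^m\le8^L$ triples $(x,x',\alpha)$. For large $q$ we can therefore fix shifts for which none of these events occurs. By bilinearity, the bound $|x^TA_\alpha x'|\le\gamma^2qL$ then holds for all $x,x'\in[-1,1]^V$.

Split a unit vector as $\phi=\phi'+\phi''$, where $\phi'$ holds the entries of magnitude above $1/\sqrt{\gamma L}$. The bound just proved gives $|\phi''^TA_\alpha\phi''|\le\gamma q$.

The vector $\phi'$ has at most $\gamma L$ nonzero entries. So the projection of its entrywise absolute value $|\phi'|$ onto the constants has norm at most $\sqrt\gamma$, and

$$\|A_\alpha\phi'\|\le\|A_0|\phi'|\|\le2\sqrt\gamma\,q.$$

Combining the two estimates,

$$|\phi^TA_\alpha\phi|\le|\phi''^TA_\alpha\phi''|+|(\phi+\phi'')^TA_\alpha\phi'|\le(\gamma+4\sqrt\gamma)q\le\lambda q.$$

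This proves property 1.

**The labels.** Call a $q$-tuple of labels $(1,b)$ *admissible* if it satisfies property 2 and no nonempty set of at most $\delta q$ of its labels sums to zero. For large $q$, the second condition already makes the labels distinct.

The binary entropy of $\delta$ is less than $1/5$. So a tuple with independent uniform vectors $b$ fails to be admissible with probability at most

$$2^{k+1}2^{-4q/5}+2^{q/5}2^{-k}\le1/2.$$

Give each vertex an independent, uniformly random admissible tuple. A fixed nonempty set of labels at one vertex then sums to zero with probability at most $2^{1-k}$.

Suppose $T$ violates property 3, and let $W$ be the set of endpoints of its edges. Since $H$ is simple and $|T|\ge2$, we have $|W|\ge3$. By admissibility, all but at most two vertices of $W$ meet more than $\delta q$ edges of $T$. The mixing lemma in $H$ gives

$$\delta q|W|/3\le\delta q(|W|-2)\le q|W|^2/L+\lambda q|W|.$$

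Hence $|W|\ge\delta L/4$.

There are at most $2^L$ choices of $W$, at most $L^2$ choices of the exceptional vertices, and at most $2^{q|W|/2}$ choices of $T$. The probability that property 3 fails is therefore at most

$$L^22^L\max_{j\ge\delta L/4}2^{qj/2-(k-1)(j-2)}\le L^2\,2^{L+2k-(q/4-1)\delta L/4}.$$

This is less than $1$ when the constant $q$ is large enough and $L$ is large. So some admissible labelling satisfies property 3. □
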